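# HOW MANY INTEGER VARIABLES DOES CONTINUOUS DECISION-DEPENDENT UNCERTAINTY NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the robust counterpart of $K$ linear functions whose common uncertainty set has a right-hand side depending on bounded continuous decisions. This counterpart is nonconvex, and its existing mixed-integer linear programming (MILP) reformulations give each function its own binary variables. We ask how many integer variables are necessary, and we find that the number stops growing with $K$. For uncertainty sets with $l$ inequalities and an affine right-hand side, the worst-case number is $\Theta(l\min\{K,l\})$. For the budgeted set of Chen, Sun, and Yang with $n$ resources, we also determine the leading constant. As $n\to\infty$, the worst-case number per period is asymptotic to $K\log_2 n$ for $K\le n$, to $n\log_2K$ for $n\le K\le 3^n$, and to $n^2\log_23$ for $K\ge3^n$. For symmetric deviations, $2$ replaces $3$. Polynomial-size MILPs attain these bounds, while the lower bounds allow general integer variables and arbitrary convex constraints. We also give an explicit MILP that discretizes only a sum of dual solutions. It has at most $n(n+1)$ binary variables per period for symmetric deviations and any $K$. For demand response uncertainty over a box, it can be strengthened so that its linear relaxation gives the convex hull of the counterpart.

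**Key words.** Robust Optimization, Decision-dependent Uncertainty, Mixed-integer Formulations, Threshold Functions

**AMS subject classifications.** 90C17, 90C11, 52C35

## 1 Introduction

Robust linear optimization is usually carried out one constraint at a time. Each uncertain constraint is replaced by the dual of its own worst-case problem, and for a fixed polyhedral uncertainty set the result is a linear program [2]. The same procedure is valid when the uncertainty set moves with continuous decisions. However, each constraint then contributes a nonconvexity, and an exact linear model pays for it with integer variables. In this paper, we examine whether the constraints can share those variables.

We work with the model of robust optimization with continuous decision-dependent uncertainty (RO-CDDU) of Chen, Sun, and Yang [6]:

$$\min_{(x,y)\in\Omega,\ y\in\mathbb Z^{n_y}}\ \max_{\xi\in\Xi(x)}\ \max_{k=1,\dots,K}\ f_k(x,y)+c_k^\top\xi. \tag{1.1}$$

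Here $\Omega$ is a polyhedron, each $f_k$ is affine, and $\Xi(x)=\{\xi:W\xi\le h(x)\}$ for an affine map $h$ into $\mathbb R^l$. Let $X$ be a nonempty polytope containing every feasible $x$, and let $g_k(x)=\max_{\xi\in\Xi(x)}c_k^\top\xi$. By [6, Proposition 2.2], model (1.1) amounts to minimizing $V$ subject to the deterministic constraints, $V\ge f_k(x,y)+z_k$ for all $k$, and $(x,z)\in\mathcal R$, where

$$\mathcal R=\{(x,z)\in X\times\mathbb R^K:\ z_k\ge g_k(x),\ \forall k=1,\dots,K\}. \tag{1.2}$$

We call $\mathcal R$ the *robust counterpart*. Our question is how many integer variables an exact formulation of $\mathcal R$ needs.

Reference [6] formulates $\mathcal R$ with one binary variable for each extreme point of each dual polyhedron $\mathcal H_k=\{\pi\ge0:W^\top\pi=c_k\}$. For a decision-dependent version of the budgeted set of [3] with $n$ resources and $T$ periods, it reduces the count to $(n+1)KT$. Complementarity formulations [9; 4] use $Kl$ binary variables in general, and logarithmic encodings [19] give $KT\lceil\log_2(n+1)\rceil$ in the budgeted case. All these counts grow linearly in $K$. Reference [15] derives MILP reformulations when the uncertainty depends on binary decisions, and Reference [17] classifies decision-dependent robust problems by complexity class. Reference [11] sums the strong duality inequalities of all uncertain constraints, as we do in Section 3.3. Its exact linearization, like the bilevel reformulations of [22], requires the decisions to be integer.

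A separate literature bounds the number of integer variables from below. Reference [5] treats formulations of limited size for combinatorial polytopes. Reference [13] gives the midpoint lemma, which applies regardless of size and is our starting point. We combine it with ideas from threshold logic. Reference [24] shows that there are $2^{(1+o(1))n^2}$ Boolean threshold functions, using results on hyperplane arrangements [23] and random subspaces [16]. Reference [10] extends this count to larger alphabets. We adapt their method to a prescribed number of hyperplanes. The integer quantities in our explicit formulation are a form of the Chow parameters of a threshold function [7].

Our contributions are the following.

1. For an affine right-hand side, we give an exact formula for the minimum number of integer variables in each instance. Its worst-case order is $l\min\{K,l\}$, which a polynomial-size MILP attains.
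2. For the budgeted set, we determine the worst-case number up to a factor $1+o(1)$ as $n\to\infty$, uniformly in $K$ and $T$. A polynomial-size MILP again attains it. Encoding the pieces separately is asymptotically optimal for $K\le n$. Beyond that point the growth in $K$ is logarithmic, and eventually it stops.
3. We give an explicit MILP for the budgeted set whose number of binary variables is within a constant factor of this worst-case bound for $K\ge n$. For a constant budget and a box $X$, we strengthen it so that its linear relaxation projects onto $\operatorname{conv}\mathcal R$.

Section 2 treats general polyhedral sets, and Section 3 treats the budgeted set. Section 4 specializes to demand response uncertainty. Section 5 concludes.

## 2 Formulation Complexity

All data are rational and all logarithms have base 2. The following assumption plays the role of Assumptions 1 and 2 in [6].

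ASSUMPTION 1. *For all $x\in X$ and $k=1,\dots,K$, the linear program defining $g_k(x)$ is feasible and bounded.*

A *formulation* of a set $S$ is a convex set in a higher-dimensional space, with some coordinates declared integer, whose mixed-integer points project onto $S$. Let $\iota(S)$ be the least number of integer coordinates in a formulation of $S$. An MILP formulation is *compact* if it can be constructed from the data in polynomial time.

LEMMA 2.1 (midpoint lemma [13]). *If $S$ contains $\nu$ points such that no two of them have their midpoint in $S$, then $\iota(S)\ge\lceil\log\nu\rceil$.*

Indeed, with fewer integer coordinates, two of the points would have lifts whose integer parts agree modulo 2, and the midpoint of these lifts would be feasible.

By duality, each $g_k$ is concave and piecewise affine on $X$. Let $G=\sum_kg_k$, and let $\tau$ be the least number of affine functions whose minimum equals $G$ on $X$.

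PROPOSITION 2.2. *Under Assumption 1, $\iota(\mathcal R)=\lceil\log\tau\rceil$.*

*Proof of Proposition 2.2.* Write $G=\min_{j\le\tau}G_j$ on $X$ with $G_j$ affine, and let $X_j=\{x\in X:G(x)=G_j(x)\}$.

If a sum of concave functions is affine on a convex set, then so is each term. Hence $\mathcal R$ is a union of $\tau$ polyhedra, one over each $X_j$, with common recession cone $\{0\}\times\mathbb R^K_+$. Take the disjunctive formulation [1] of this union, with multipliers $\delta_j\ge0$ summing to one. As in [19], choose distinct binary words $\mu^j$ of length $\lceil\log\tau\rceil$ and require $\sum_j\delta_j\mu^j$ to be binary. This forces $\delta$ to be a unit vector and proves the upper bound.

Since $\tau$ is minimal, for each $j$ there is $x^j\in X$ at which only $G_j$ attains the minimum. Let $i\ne j$. An affine function attaining the minimum at $(x^i+x^j)/2$ is at least $G$ at both endpoints and exceeds $G$ at one of them. Thus $G((x^i+x^j)/2)>(G(x^i)+G(x^j))/2$. With $g=(g_1,\dots,g_K)$, the midpoint of $(x^i,g(x^i))$ and $(x^j,g(x^j))$ therefore violates $\sum_kz_k\ge G(x)$. Lemma 2.1 completes the proof. ■

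This formulation may have exponential size. To obtain compact ones, we describe a region by a short binary string and let continuous variables decode the string. Both parts of the next lemma are standard; see [14] and [20], respectively, for the ideas.

LEMMA 2.3.

*(i) Let $\lambda_1,\dots,\lambda_N,\tilde h\in\mathbb R^D$ satisfy $\epsilon_j:=\operatorname{sign}(\lambda_j^\top\tilde h)\neq0$ for all $j$. There is a set $J$ of at most $D$ indices such that the system $\lambda_j^\top h'=\epsilon_j$, $j\in J$, is solvable, and every solution satisfies $\operatorname{sign}(\lambda_j^\top h')=\epsilon_j$ for all $j=1,\dots,N$.*

*(ii) Suppose a polynomial-time algorithm, called a decoder, maps the data and a binary vector $\mu$ of polynomial length to a binary vector $\sigma$. One can construct in polynomial time a linear system in $\mu$, $\sigma$, and further continuous variables that, for each binary $\mu$, is feasible and forces $\sigma$ to equal the decoder's output.*

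*Proof of Lemma 2.3.* For (i), the polyhedron $\{h':\epsilon_j\lambda_j^\top h'\ge1,\ \forall j\}$ contains a multiple of $\tilde h$. Any of its minimal faces is the solution set of at most $D$ of its constraints taken with equality.

For (ii), convert the decoder into a polynomial-size network of NAND gates. For binary inputs $a,b$, the inequalities $1-a\le o$, $1-b\le o$, $o\le2-a-b$, and $o\le1$ have the gate's output $o$ as their only solution. Induction along the network proves the claim. ■

THEOREM 2.4. *Under Assumption 1, $\mathcal R$ has a compact MILP formulation with $l\min\{K,l+1\}$ binary variables. Conversely, for all $l\ge6$ and $K\ge1$, some instance satisfying Assumption 1 has $\iota(\mathcal R)\ge\lfloor l/6\rfloor\min\{K,\lfloor l/4\rfloor\}$.*

*Proof of Theorem 2.4.* **Upper bound.** By Cramer's rule, we can compute in polynomial time a number $M$ with two properties. It bounds the entries of all extreme points of each $\mathcal H_k$. It also bounds, for every $x\in X$ and $k$, the slacks of some optimal solution of the problem defining $g_k(x)$. Consider $x\in X$ together with

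$$\begin{aligned}&0\le h(x)-W\xi_k\le M(\mathbf 1-\sigma_k),\qquad z_k\ge c_k^\top\xi_k,\\&\pi_k\in\mathcal H_k,\qquad \pi_k\le M\sigma_k,\qquad\forall k=1,\dots,K.\end{aligned}\tag{2.1}$$

For any $\sigma_k\in\{0,1\}^l$, complementary slackness shows that (2.1) implies $(x,z)\in\mathcal R$. Conversely, a point of $\mathcal R$ extends to a solution of (2.1) if each $\sigma_k$ indicates the support of an extreme point minimizing $\pi^\top h(x)$ over $\mathcal H_k$. This is the known formulation with $Kl$ binary variables [9; 4]. By Lemma 2.3(ii), it remains to find a decoder with $l(l+1)$ input bits that, for each $x\in X$, outputs such a $\sigma$ on some input.

For each minimal linearly dependent set $C$ of rows of $W$, let $\lambda_C\in\ker W^\top$ have support $C$ and first nonzero entry $1$. Every vector of $\ker W^\top$ is a nonnegative combination of vectors $\pm\lambda_C$ that conform to its signs [18]. Hence $\pi\in\mathcal H_k$ minimizes $\pi^\top h'$ if and only if

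$$\lambda^\top h'\ge0\ \text{ for every }\lambda\in\{\pm\lambda_C\}\text{ that is nonnegative outside }\operatorname{supp}\pi. \tag{2.2}$$

The decoder reads $l$ blocks, each consisting of a set $C$ of rows and a sign $\epsilon$. It discards the blocks in which $C$ is not minimal dependent and solves the equations $\lambda_C^\top h'=\epsilon$ of the remaining blocks. For each $k$, it finds an extreme point minimizing $\pi^\top h'$ over $\mathcal H_k$ and outputs its support. If a step fails, it outputs $\sigma=0$.

Given $x\in X$, choose $\tilde h\ge h(x)$ with all $\lambda_C^\top\tilde h\ne0$, so close to $h(x)$ that every nonzero $\lambda_C^\top h(x)$ keeps its sign. The minimum of $\pi^\top\tilde h$ over $\mathcal H_k$ exists, because $\mathcal H_k\neq\emptyset$ and $W\xi\le\tilde h$ is feasible. By Lemma 2.3(i), some input produces an $h'$ with the same signs as $\tilde h$ on all $\lambda_C$. By (2.2), $h'$ and $\tilde h$ have the same minimizers. These are also minimizers for $h(x)$, since $\lambda^\top\tilde h\ge0$ implies $\lambda^\top h(x)\ge0$ for $\lambda=\pm\lambda_C$.

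**Lower bound.** Let $m=\lfloor l/6\rfloor$, $r=\min\{K,\lfloor l/4\rfloor\}$, and $X=[0,1]^r$. We let $r$ pieces share one sawtooth construction of the type used in [21]. The uncertain vector $(\xi,\eta)\in\mathbb R^{r+m}$ satisfies

$$0\le\xi_i\le x_i\quad(i\le r),\qquad 0\le\eta_j\le\Lambda(\eta_{j-1})\quad(j\le m),$$

where $\Lambda(t)=\min\{2t,2-2t\}$ and $\eta_0$ abbreviates $\sum_i\xi_i$. These are $2r+3m\le l$ linear inequalities.

Let $\varphi_m(t)$ be the maximum of $\sum_{j=1}^m4^{-j}\eta_j$ given $\eta_0=t\in[0,1]$, with $\varphi_0=0$. We claim that $\varphi_m$ has $2^m$ distinct slopes, all in $(-1,1)$. If this holds for $m-1$, then $\eta+\varphi_{m-1}(\eta)$ is increasing, so

$$\varphi_m(t)=\tfrac14\big(\Lambda(t)+\varphi_{m-1}(\Lambda(t))\big).$$

Each slope $s$ of $\varphi_{m-1}$ thus gives the two slopes $\pm(1+s)/2$, which proves the claim.

For $k\le r$, give piece $k$ the uncertain cost $2\xi_k-2\sum_{i\ne k}\xi_i+\sum_j4^{-j}\eta_j$. Give the other pieces cost zero. By the slope bound, the adversary for piece $k\le r$ sets $\xi_k=x_k$ and $\xi_i=0$ for $i\ne k$. Hence $g_k(x)=2x_k+\varphi_m(x_k)$. The function $G$ has $2^{mr}$ distinct gradients, and Proposition 2.2 gives $\iota(\mathcal R)\ge mr$. ■

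## 3 Model Reformulations for the Budgeted Uncertainty Set

In this section $X\subseteq\mathbb R_+^{nT}$, and $\Xi(x)$ is the budgeted set of [6, (3.10)]. It is the product over $t=1,\dots,T$ of the sets

$$\Big\{\xi_t\in\mathbb R^n:\ -\alpha^0_{it}-\alpha^1_{it}x_{it}\le\xi_{it}\le\beta^0_{it}+\beta^1_{it}x_{it},\ \forall i,\quad\sum_{i}|\xi_{it}|\le\zeta_t+|\omega_t^\top x_t|\Big\}, \tag{3.1}$$

where $\alpha,\beta,\zeta\ge0$. An instance is *symmetric* if $\alpha=\beta$. We call the symmetric instances *class $q=2$* and all instances *class $q=3$*. Define

$$\Phi_q(n,K)=\begin{cases}K\log n,&K\le n,\\ n\log K,&n\le K\le q^n,\\ n^2\log q,&K\ge q^n.\end{cases}$$

THEOREM 3.1. *There is a function $\varepsilon(n)=O(\log\log n/\log n)$ such that the following hold for $q\in\{2,3\}$, all sufficiently large $n$, and all $K,T\ge1$.*

*(i) For every instance of class $q$, $\mathcal R$ has a compact MILP formulation with at most $(1+\varepsilon(n))\,T\,\Phi_q(n,K)$ binary variables.*

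*(ii) Some instance of class $q$, with $\alpha^0=\beta^0=\omega=0$ and $X$ a box, has $\iota(\mathcal R)\ge(1-\varepsilon(n))\,T\,\Phi_q(n,K)$.*

### 3.1 Upper Bound from a Layer Decomposition

Fix a period and omit its index. The deviation limits are $u_{(i,+)}(x)=\beta_i^0+\beta_i^1x_i$ and $u_{(i,-)}(x)=\alpha_i^0+\alpha_i^1x_i$. In class 2 we identify $(i,+)$ with $(i,-)$. The set $I$ of these indices thus has $(q-1)n$ elements. For $S\subseteq I$, let $u_S(x)=\sum_{e\in S}u_e(x)$.

Given $c\in\mathbb R^n$, let $\theta_1>\dots>\theta_p$ be the distinct nonzero values of $|c_i|$, and put $\theta_{p+1}=0$. The *layers* of $c$ are the nested sets $S_j=\{(i,\operatorname{sign}c_i):|c_i|\ge\theta_j\}$ for $j=1,\dots,p$. The next lemma is a primal form of [6, Theorem 3.5].

LEMMA 3.2. *The maximum of $c^\top\xi$ subject to the deviation limits and $\sum_i|\xi_i|\le\gamma$, where $\gamma\ge0$, equals $\sum_{j=1}^p(\theta_j-\theta_{j+1})\min\{u_{S_j}(x),\gamma\}$.*

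*Proof of Lemma 3.2.* We have

$$c^\top\xi=\sum_j(\theta_j-\theta_{j+1})\sum_{i:|c_i|\ge\theta_j}\operatorname{sign}(c_i)\,\xi_i,$$

and the $j$-th inner sum is at most $\min\{u_{S_j}(x),\gamma\}$. Spending the budget in order of decreasing $|c_i|$ attains all these bounds at once. ■

Let $\mathcal S$ be the set of all layers of the $K$ cost vectors in the period. Its size $N$ is at most $\min\{Kn,q^n-1\}$. Let $M$ bound the budget and $\sum_{e\in I}u_e(x)$ on $X$. The expression in Lemma 3.2 is nondecreasing in $\gamma$. Hence there are weights $w_{ktS}\ge0$ such that $\mathcal R$ is the projection of

$$x\in X,\qquad\zeta_t\pm\omega_t^\top x_t\le\gamma_t\le M,\ \ \forall t,\qquad z_k\ge\sum_{t}\sum_{S\in\mathcal S_t}w_{ktS}\,v_{tS},\ \ \forall k, \tag{3.2}$$

together with the following constraints in each period:

$$v_S\ge\min\{u_S(x),\gamma\},\qquad\forall S\in\mathcal S. \tag{3.3}$$

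It suffices to replace (3.3) by any system that implies it and permits equality in all its constraints.

*Proof of Theorem 3.1(i).* Consider

$$v_S\ge u_S(x)-M\sigma_S,\qquad v_S\ge\gamma-M(1-\sigma_S),\qquad\forall S\in\mathcal S.$$

For binary $\sigma$, these inequalities imply (3.3). They permit equality in (3.3) if $\sigma$ is *consistent* with $(x,\gamma)$, meaning that $\sigma_S=1$ when $u_S(x)>\gamma$ and $\sigma_S=0$ when $u_S(x)<\gamma$. By Lemma 2.3(ii), we only need a decoder whose outputs include a consistent $\sigma$ for every $(x,\gamma)$.

*Case $K\le n$.* The layers of a piece are nested and all $u_e(x)$ are nonnegative. So the layers with $u_S(x)\le\gamma$ form an initial segment, whose length lies in $\{0,\dots,n\}$. The decoder reads these $K$ lengths and takes $\sigma_S$ from the first piece that has $S$ as a layer. It uses $K\lceil\log(n+1)\rceil$ bits.

*Case $K>n$.* Put $D=n+2$ and write $u_S(x)-\gamma=\lambda_S^\top(x,\gamma,1)$, where $\lambda_S\in\mathbb Q^D$ is nonzero. Perturb $(x,\gamma,1)$ so that none of these forms vanishes and the nonzero signs are unchanged. By Lemma 2.3(i), at most $D$ layers with their signs determine a consistent $\sigma$, which the decoder recovers by solving a linear system. It outputs $\sigma=0$ on invalid inputs.

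Put $K^*=\min\{K,q^n\}$, so that $nK^*\ge\max\{N,D\}$. The number of signed sets of at most $D$ layers is

$$\sum_{j\le D}\binom Nj2^j\le\Big(\frac{2\mathrm e\,nK^*}{D}\Big)^D\le(2\mathrm eK^*)^D.$$

Such a set can be recovered from its lexicographic rank in polynomial time. Thus $\lceil(n+2)\log(2\mathrm eK^*)\rceil$ bits suffice.

In both cases each period uses $(1+O(1/\log n))\Phi_q(n,K)$ bits. ■

### 3.2 Lower Bound from Hyperplane Arrangements

We use the uncertainty set

$$-x_i\le\xi_i\le(q-1)x_i,\ \ \forall i,\qquad\sum_i|\xi_i|\le1. \tag{3.4}$$

Each layer now has $u_S(x)=a^\top x$ for a vector $a$ in the grid $\mathcal A=\{0,\dots,q-1\}^n$, which we call its *layer vector*. Every nonzero $a\in\mathcal A$ is the only layer vector of a cost vector $c(a)$, obtained by setting $c_i=0,-1,1$ when $a_i=0,1,2$, respectively.

LEMMA 3.3. *For sufficiently large $n$ and every $K\ge1$, there are $K$ cost vectors and $\nu$ points of $[0,2]^n$ such that*

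$$\log\nu\ge\big(1-O(\log\log n/\log n)\big)\,\Phi_q(n,K),$$

*none of the points lies on a hyperplane $a^\top x=1$ with $a$ a layer vector, and any two of them lie on opposite sides of such a hyperplane. The implied constant is absolute.*

*Proof of Lemma 3.3.* We may use fewer than $K$ cost vectors and pad with zeros.

**Case 1: $K\le2^{n^{3/4}}$.** We use a few coordinates as a ruler that measures the others. Let

$$m=\lfloor n/\log n\rfloor,\quad b=\lfloor\log\max\{1,K/n\}\rfloor,\quad r=\min\{K,n-m-b\},\quad\delta=\frac1{m2^b}.$$

Select disjoint sets of $m$ *fine*, $b$ *coarse*, and $r$ *free* coordinates. In all our points, each fine coordinate equals $\delta$, the coarse coordinates equal $m\delta,2m\delta,\dots,2^{b-1}m\delta$, and unselected coordinates equal zero. Each free coordinate takes a value $x_i=1-(j_i-\frac12)\delta$ with $j_i\in\{1,\dots,m2^b\}$. This gives $\nu=(m2^b)^r$ points.

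For each free $i$ and each set $J$ of coarse coordinates, take the cost vector that equals $-(m+1)$ on $\{i\}\cup J$, equals $-m,\dots,-1$ on the fine coordinates, and vanishes elsewhere. There are $r2^b\le K$ such vectors. Their layers consist of $i$, $J$, and an initial segment, possibly empty, of the fine coordinates. As $J$ and the segment vary, we obtain

$$a^\top x-1=(j-j_i+\tfrac12)\delta\qquad\text{for every }j\in\{0,\dots,m2^b\}.$$

These values are nonzero, and their signs determine $j_i$. Finally, $r\ge(1-O(1/\log n))\min\{K,n\}$ and $m2^b\ge\max\{K,n\}/(4\log n)$, which gives the bound on $\nu$.

**Case 2: $K>2^{n^{3/4}}$.** We adapt the method of [16; 24]. Let

$$K^*=\min\{K,q^n\},\quad m=\lceil10n/\log n\rceil,\quad r=n-2m,\quad\kappa=\lceil\sqrt n\rceil,\quad L=(qn)^\kappa.$$

Call an $r$-element subset of $\mathcal A$ *good* if it is linearly independent and its span contains at most $L$ points of $\mathcal A$.

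*Step 1: at least half of the $r$-element subsets are good.* A $j$-dimensional subspace contains at most $q^j$ grid points, since it projects injectively onto some $j$ coordinates. Let $A$ be an $r\times n$ matrix with independent uniform entries in $\{0,\dots,q-1\}$, and let $A_0$ consist of its first $n-m$ columns. The rows of $A_0$ are dependent with probability at most $\sum_{j<r}q^{j-n+m}\le q^{-m}$.

Condition on an $A_0$ of rank $r$. At most $q^n$ vectors $\lambda\in\mathbb R^r$ make $\lambda^\top A_0$ a grid point. Fix one with at least $\kappa$ nonzero entries.

The Erdős–Littlewood–Offord inequality [8] states that a sum of at least $\kappa$ nonzero numbers with independent uniform signs takes any given value with probability at most $\kappa^{-1/2}$. We can sample each entry of $A$ by first choosing a uniform pair of distinct values and then one of the two. Conditioning on the pairs shows that the inner product of $\lambda$ with a remaining column lies in $\{0,\dots,q-1\}$ with probability at most $3n^{-1/4}$.

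The remaining $m$ columns are independent. So the probability that some such $\lambda$ has $\lambda^\top A\in\mathcal A$ is at most

$$3^n(3n^{-1/4})^m\le3^{n+m}2^{-5n/2}=o(1).$$

Outside this event, every grid point of the row space lies in the span of some $\kappa$ rows, and there are at most $\binom r\kappa q^\kappa\le L$ such points. Thus the rows form a good set with probability at least $1/2$. Conditioning on the rows being distinct can only increase this probability, which proves the step.

*Step 2: an arrangement with many regions.* By averaging, some $K^*$-element set $\mathcal A'\subseteq\mathcal A$ contains at least $\frac12\binom{K^*}r$ good subsets. These span at least $\frac12\binom{K^*}rL^{-r}$ different subspaces. Remove $0$ from $\mathcal A'$ and consider the hyperplanes $\{w:a^\top w=0\}$, $a\in\mathcal A'$.

By [23], the number of regions of an arrangement is the sum of the absolute Möbius values of its intersections, and each of these values is at least one. Different spans give different intersections. Hence there are at least $\frac12\binom{K^*}rL^{-r}$ regions.

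*Step 3: moving to nonnegative decisions.* Pick in each region a point $w$ with no zero coordinate. Some

$$\nu\ge2^{-n-1}\binom{K^*}rL^{-r}$$

of these points have the same set $J$ of negative coordinates. Since $\log K^*\ge n^{3/4}$ and $\log(rL)=O(\sqrt n\log n)$, we get

$$\log\nu\ge r\log\frac{K^*}{rL}-n-1\ge(1-O(1/\log n))\,n\log K^*.$$

In particular $\nu>1$. Therefore $J\neq\emptyset$, because the positive orthant lies in a single region.

For $a\in\mathcal A'$, define $a'\in\mathcal A$ by replacing $a_i$ with $q-1-a_i$ for $i\in J$. For each of the $\nu$ points $w$, put $\theta=(q-1)\sum_{i\in J}|w_i|>0$ and $x_i=|w_i|/\theta$. Then

$$a'^\top x-1=a^\top w/\theta.$$

So the points $x$ have distinct, nowhere-zero sign patterns. Replacing each $x_i$ by $\min\{x_i,2\}$ changes no sign, since $a'$ is a nonnegative integer vector. The cost vectors $c(a')$ with $a'\ne0$ complete the construction. ■

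*Proof of Theorem 3.1(ii).* Take $X=[0,2]^{nT}$, and use (3.4) and the cost vectors of Lemma 3.3 in every period. By Lemma 3.2, $G(x)=\sum_t\sum_aw_a\min\{a^\top x_t,1\}$, where $a$ ranges over the layer vectors and $w_a>0$.

Consider the $\nu^T$ decisions whose blocks are points from Lemma 3.3. For any two of them, some term of $G$ has its kink strictly between them, and all terms are concave. So $G$ at their midpoint exceeds the average of its two values. The corresponding points $(x,g(x))$ therefore have no midpoint in $\mathcal R$, and Lemma 2.1 gives $\iota(\mathcal R)\ge T\log\nu$. ■

One might hope to save variables by modeling only the objective of (1.1), without the individual values $z_k$. For $n_y=0$, this means formulating

$$\mathcal E=\{(x,V)\in X\times\mathbb R:\ V\ge f_k(x)+g_k(x),\ \forall k\}.$$

Theorem 3.1(i) applies to $\mathcal E$ as well. For large $K$, it remains asymptotically optimal.

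PROPOSITION 3.4. *For sufficiently large $n$ and $K\ge nT$, some instance of class $q$ has*

$$\iota(\mathcal E)\ge\big(1-O(\log\log n/\log n)\big)\,T\,\Phi_q\big(n-1,\lfloor K/(nT)\rfloor\big).$$

*The right-hand side is $(1-o(1))T\Phi_q(n,K)$ when $n\to\infty$ and $\log K/\log(nT)\to\infty$.*

*Proof of Proposition 3.4.* Apply Lemma 3.3 with $n-1$ coordinates and $\lfloor K/(nT)\rfloor$ cost vectors. We obtain $\nu$ points and at most $K/T$ layer vectors. Take $X=[0,2]^{nT}$, write $x_t=(x_t',x_{nt})$, and use (3.4) with the budget $1$ replaced by $x_{nt}$.

For each period $t$ and layer vector $a$, create a piece with cost vector $2c(a)$ in period $t$, zero cost in the other periods, and affine part $-a^\top x'_t-x_{nt}$. By Lemma 3.2, its worst-case value is $-|a^\top x_t'-x_{nt}|$. Repeat a piece if necessary to reach $K$ pieces.

For small $\delta>0$, the set

$$P=\{p\in[0,2]^{(n-1)T}:\ |a^\top p_t-1|\ge\delta,\ \forall a,t\}$$

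is a union of at least $\nu^T$ disjoint nonempty polytopes $P_j$, one for each sign pattern that occurs. For $p\in[0,2]^{(n-1)T}$ and $0<\gamma\le1$, let $E(p,\gamma)$ be the point with $x_t=\gamma(p_t,1)$ and $V=-\gamma\delta$. It belongs to $\mathcal E$ if and only if $p\in P$.

Choose a linear function $\psi$ with distinct values on the vertices of all the $P_j$. Let $p^j$ maximize $\psi$ on $P_j$, and number the polytopes so that $\psi(p^j)$ increases with $j$. For $0<\rho<1$ and $i<j$, the midpoint of $E(p^i,\rho^i)$ and $E(p^j,\rho^j)$ has the form $E(p,\gamma)$, where $p=p^i+\eta(p^j-p^i)$ and $0<\eta<\rho$.

We have $p\notin P_i$ because $\psi(p)>\psi(p^i)$. For small $\rho$, the point $p$ is too close to $P_i$ to belong to any other polytope. Lemma 2.1 now gives $\iota(\mathcal E)\ge T\log\nu$. The last assertion follows from the definition of $\Phi_q$. ■

### 3.3 MILP Reformulation Based on Aggregated Dual Solutions

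The formulations above simulate algorithms and are not intended for computation. We now give a direct one. The dual solution of the problem $\max\{v:v\le u_S(x),\ v\le\gamma\}$ selects one of the two bounds. Summed over all layers, these selections produce one integer count for each deviation limit and one for the budget. It is enough to discretize these counts.

In each period, let $B=\lceil\log(N+1)\rceil$ and $I_0=I\cup\{0\}$. Write $u_0=\gamma$ and $u_e=u_e(x)$. With $j$ ranging over $0,\dots,B-1$, we replace (3.3) by

$$v_S\le u_S(x),\qquad v_S\le\gamma,\qquad0\le\sigma_S\le1,\qquad\forall S\in\mathcal S, \tag{3.5a}$$

$$\sum_{S\in\mathcal S}\sigma_S=\sum_j2^j\mu_{0j},\qquad\sum_{S\in\mathcal S:\,e\in S}(1-\sigma_S)=\sum_j2^j\mu_{ej},\quad\forall e\in I, \tag{3.5b}$$

$$p_{ej}\ge0,\qquad p_{ej}\ge u_e-M(1-\mu_{ej}),\qquad\mu_{ej}\in\{0,1\},\quad\forall e\in I_0,\ \forall j, \tag{3.5c}$$

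$$\sum_{S\in\mathcal S}v_S\ge\sum_{e\in I_0}\sum_j2^jp_{ej}. \tag{3.5d}$$

The variables $\sigma_S$ are continuous.

THEOREM 3.5. *For every instance of class $q$, constraints (3.2) and (3.5) are a compact MILP formulation of $\mathcal R$ with at most*

$$T\,\big((q-1)n+1\big)\,\big\lceil\log\min\{Kn+1,q^n\}\big\rceil$$

*binary variables. For symmetric instances, this is at most $n(n+1)T$.*

*Proof of Theorem 3.5.* ($\Longrightarrow$) In any feasible solution, (3.5c) gives $p_{ej}\ge\mu_{ej}u_e$. Therefore

$$\sum_Sv_S\overset{(a)}\ge\sum_{e\in I_0}u_e\sum_j2^j\mu_{ej}\overset{(b)}=\sum_S\big[(1-\sigma_S)u_S(x)+\sigma_S\gamma\big]\overset{(c)}\ge\sum_S\min\{u_S(x),\gamma\},$$

where step (a) uses (3.5d), step (b) uses (3.5b), and step (c) uses $0\le\sigma_S\le1$. By (3.5a), $v_S\le\min\{u_S(x),\gamma\}$ for each $S$. So equality holds for each $S$, which implies (3.3).

($\Longleftarrow$) Given $(x,\gamma)$ as in (3.2), set $v_S=\min\{u_S(x),\gamma\}$. Set $\sigma_S=1$ if $u_S(x)>\gamma$ and $\sigma_S=0$ otherwise. The counts in (3.5b) are integers in $[0,N]$, and we let $\mu$ be their binary expansions. With $p_{ej}=\mu_{ej}u_e$, all constraints of (3.5) hold.

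The number of binary variables follows from $|I_0|=(q-1)n+1$ and $N\le\min\{Kn,q^n-1\}$. ■

For $K\ge n$, this count is at most $(2(q-1)+o(1))T\Phi_q(n,K)$ as $n\to\infty$. For symmetric instances with $\log K/\log n\to\infty$, it is $(1+o(1))T\Phi_2(n,K)$, which matches Theorem 3.1(ii).

The saving is already visible at small sizes. For a symmetric instance with $n=10$, $T=1$, and $K=1000$, formulation (3.14) of [6] has 11,000 binary variables and its logarithmic encoding has 4,000. Formulation (3.5) has at most 110.

## 4 Application to Demand Response Uncertainty

The demand response set of [6, (4.3)] is the case $\alpha^0=\beta^0=\omega=0$ of (3.1). The instances in Theorem 3.1(ii) have this form, so the worst-case count is the same for demand response sets.

Our upper bounds depend only on the number of distinct cost vectors in each period. The objective in [6, (4.4)] has $2^T$ pieces but only two cost vectors per period. It therefore lies in the first regime, where $2T\lceil\log(n+1)\rceil$ binary variables suffice. Formulation (3.5) is suited to models with many more uncertain constraints than resources, such as a few aggregated loads subject to many line-flow limits.

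A formulation with few binary variables can have a weak relaxation. We now remove this weakness when $\omega=0$ and $X$ is a box, using the level-set construction of Lovász [12]. Parametrize $X$ by the unit cube, so that $u_S(x)=u_S^0+\sum_ia_{Si}x_i$ with $a_{Si}\ge0$. In each period, add

$$v_S\ge\rho_S\zeta+(1-\rho_S)u_S^0+\sum_ia_{Si}(x_i-\rho_S)^+,\qquad0\le\rho_S\le1,\qquad\forall S\in\mathcal S. \tag{4.1}$$

The positive parts have nonnegative coefficients, so continuous variables suffice to linearize them.

PROPOSITION 4.1. *If $\omega=0$ and $X$ is a box, then (3.2), (3.5), and (4.1) are a compact MILP formulation of $\mathcal R$ whose linear relaxation projects onto $\operatorname{conv}\mathcal R$.*

*Proof of Proposition 4.1.* For $\theta\in[0,1]$, let $x^\theta$ be the vertex of the cube with $x^\theta_{it}=1$ exactly when $x_{it}>\theta$. Then $x=\int_0^1x^\theta\,d\theta$. The right-hand side of (4.1) equals $\rho_S\zeta+\int_{\rho_S}^1u_S(x^\theta)\,d\theta$. Since $u_S(x^\theta)$ is nonincreasing in $\theta$, its minimum over $\rho_S$ is

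$$\int_0^1\min\{u_S(x^\theta),\zeta\}\,d\theta.$$

By concavity, this is at most $\min\{u_S(x),\zeta\}$. So (4.1) removes no point of $\mathcal R$, and the projected relaxation contains $\operatorname{conv}\mathcal R$.

Conversely, (3.2), (4.1), and Lemma 3.2 imply $z\ge\int_0^1g(x^\theta)\,d\theta$. Thus $(x,z)$ is a convex combination of finitely many points $(x^\theta,g(x^\theta))$ plus a vector in $\{0\}\times\mathbb R^K_+$. It therefore lies in $\operatorname{conv}\mathcal R$. ■

This relaxation is at least as tight as any convex relaxation of $\mathcal R$ over the same box, including the McCormick relaxation of [6, Section 3.3]. A gap can remain once the other constraints of model (1.1) are added.

## 5 Conclusions

We have shown that the pieces of an RO-CDDU model can share their integer variables. With $l$ uncertainty constraints and an affine right-hand side, $l(l+1)$ binary variables suffice for any number of pieces, and the worst-case order is $l\min\{K,l\}$. For the budgeted set, the worst-case number is $(1+o(1))T\Phi_q(n,K)$, and discretizing aggregated dual solutions comes within a constant factor of it for $K\ge n$.

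The leading constant for general polyhedral sets remains open, as does the worst-case count for the epigraph $\mathcal E$ when $K$ is polynomial in $nT$. We have not tested the formulations numerically, and a smaller number of binary variables does not by itself guarantee a shorter run-time.
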